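# Martingale Inequalities Characterize Online Non-Linear Covering for Sum-Closed Classes of Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

In online non-linear covering, an algorithm raises a fractional vector to meet constraints of row sparsity $d$, and pays the multilinear extension of a non-decreasing set function. The primal-dual algorithms of [16] and [12] require this extension to be locally smooth. We replace that sufficient condition by a martingale maximal inequality, and prove a converse for every class of objectives closed under sums. No convexity is assumed.

Suppose that some randomized algorithm is $c$-competitive at sparsity $\lceil 10d\varepsilon^{-2}\ln(cnd/\varepsilon)\rceil$, where $n$ bounds the number of resources in one term of the sum. Then, at sparsity $d$, a deterministic primal-dual algorithm maintains a feasible solution which, scaled by $1-2\varepsilon$, costs at most $(1+\varepsilon)c$ times the optimum. For classes of polynomial growth, with terms of any size, this algorithm is $\mathrm{polylog}(d)$-competitive whenever any algorithm is. For sum-closed classes of monotone submodular functions, we give a formula for the optimal ratio up to a factor of 12. The results concern competitive ratios, not running time.

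**2012 ACM Subject Classification** Theory of computation → Online algorithms

**Keywords and phrases** online covering, primal-dual, multilinear extension, maximal inequalities, lower bounds

## 1 Introduction

An online algorithm commits to each decision before seeing the rest of its input. Its competitive ratio compares its cost with that of the best solution in hindsight. For covering problems, the standard way to bound this ratio is the primal-dual method [4]. The method has been extended to convex objectives with monotone gradients [1], and then to non-convex objectives [16]. Kevi and Nguyễn [12] added predictions to this last framework, following the treatment of the linear case in [2].

In both [16] and [12], the objective enters the analysis through one inequality, called local smoothness. This leaves two basic questions. When an objective fails the test, is the problem hard, or is the test too strict? When it passes, could an entirely different algorithm do much better? Both questions matter for algorithms with predictions. The target that [12] sets for robustness is the best ratio attainable without predictions, and for a general objective that ratio is unknown.

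We address both questions for all classes of objectives that are closed under sums, as energy and congestion costs are. One inequality on the individual terms governs the competitive ratio. If it holds, it supplies a primal-dual algorithm. If it fails, a counterexample to it can be turned into a hard input for every randomized algorithm.

### 1.1 Model

Let $\mathcal E$ be a finite set of resources. A *cost function* is a non-decreasing, non-zero function $f:2^{\mathcal E}\to\mathbb R_+$ with $f(\emptyset)=0$. Its *multilinear extension* is $F(x)=\mathbb E f(Z)$, where $Z$ contains each $e$ independently with probability $x_e$.

As in [12, 16], the cost function is known in advance, and constraints $\langle a^t,x\rangle\ge1$ arrive one at a time. Each $a^t$ is non-negative, satisfies $\sum_e a^t_e\ge 1$, and has at most $d$ non-zero entries. We call $d$ the *sparsity*. The algorithm maintains a feasible $x\in[0,1]^{\mathcal E}$ whose coordinates never decrease. It is *$c$-competitive* if $\mathbb E F(x)\le c\cdot\mathrm{OPT}$ on every sequence fixed in advance. Here OPT is the least cost of a set satisfying all the constraints.

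For a family $\Gamma$ of cost functions, $\operatorname{cone}(\Gamma)$ consists of the objectives
$$f(S)=\sum_j w_j f_j(S\cap\mathcal E_j),$$
where $w_j>0$ and $f_j$ is a copy of a member of $\Gamma$ on the resources $\mathcal E_j$. The sets $\mathcal E_j$ may overlap. Let $\mathrm{CR}_\Gamma(d)$ be the infimum of all $c$ such that each of these objectives has a randomized $c$-competitive algorithm at sparsity $d$. Computation is unrestricted.

A family has *growth $k$*, for a positive integer $k$, if its members satisfy $F(sx)\ge s^kF(x)$ for all $x$ and all $s\in[0,1]$. This property is preserved by sums. Submodular cost functions have growth 1, and degree-$k$ polynomials with non-negative coefficients have growth $k$. Every cost function on $n$ resources has growth $n$.

### 1.2 Contribution

Imagine that a random set $S$ is revealed gradually. Let $p^*(e)$ be the largest value ever taken by the conditional probability that $e\in S$. For $0<\varepsilon\le1/4$, put
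$$\theta(z)=\max\{0,\ (1-\varepsilon)z-\varepsilon/d\},$$
and apply $\theta$ to vectors coordinatewise. Our condition is that, for every such process,
$$\mathbb E\,F(\theta(p^*))\le\sigma\,\mathbb E f(S).\tag{1}$$

▶ **Theorem 1.** *(Informal) If every member of $\Gamma$ satisfies (1), then a deterministic primal-dual algorithm achieves $F((1-2\varepsilon)x)\le\sigma\cdot\mathrm{OPT}$ on $\operatorname{cone}(\Gamma)$ at sparsity $d$. Conversely, let $f$ have $n$ resources. If all sums of disjoint copies of $f$ admit randomized $c$-competitive algorithms at sparsity $\lceil 10d\varepsilon^{-2}\ln(cnd/\varepsilon)\rceil$, then $f$ satisfies (1) with $\sigma=(1+\varepsilon)c$.*

**Example.** Let $\Gamma$ have fixed growth, and suppose that some method shows $\mathrm{CR}_\Gamma(d)\le C(\ln d)^a$ for large $d$. Consider objectives whose terms have at most $n$ resources, where $\ln n=d^{o(1)}$. Taking $\varepsilon=1/\ln d$ shows that our algorithm is $(1+o(1))C(\ln d)^a$-competitive on them. Even the leading constant is preserved.

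The next statement has no restriction on the size of the terms.

▶ **Corollary 2.** *For a family $\Gamma$ of fixed growth, $\mathrm{CR}_\Gamma(d)$ is polylogarithmic in $d$ if and only if (1) holds on $\Gamma$ with $\varepsilon=1/4$ and a polylogarithmic $\sigma$. In that case the primal-dual algorithm has a polylogarithmic ratio.*

The main difficulty is the converse. Since $F$ is not convex, an algorithm may do much better by guessing one plausible solution than by spreading its purchases. We build inputs, independent of its random choices, that force it to spread them. We then approximate an arbitrary martingale using constraints whose sparsity does not depend on the length of the martingale.

Closure under sums is essential. The function equal to 1 on all non-empty sets has ratio 1, while sums of such functions have ratio $\Theta(d)$. Our hard inputs use very many copies, so they bound the ratio in terms of $d$ and not of the total number of resources.

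### 1.3 Applications

For a cost function $f$, define
$$H_d(f)=\max_{S:\,f(S)>0}\ \sum_{j=1}^d\frac{F(\mathbf 1_S/j)}{f(S)},\qquad H_d(\Gamma)=\sup_{f\in\Gamma}H_d(f).$$
For linear $f$, this is the $d$-th harmonic number.

▶ **Theorem 3.** *For every family $\Gamma$ of submodular cost functions, $H_d(\Gamma)\le \mathrm{CR}_\Gamma(d)\le12H_d(\Gamma)$. The deterministic primal-dual algorithm attains the upper bound.*

This gives the following tight bounds. Here $z=\sum_{e\in S}w_e$ is a load with arbitrary non-negative weights.

| Terms of the objective | Optimal ratio |
|---|---|
| curvature at most $\kappa<1$, with $(1-\kappa)d\ge1$ | $\Theta\big(\frac{1+\ln((1-\kappa)d)}{1-\kappa}\big)$ |
| curvature at most $\kappa<1$, with $(1-\kappa)d\le1$ | $\Theta(d)$ |
| fixed charges (coverage functions) | $\Theta(d)$ |
| $z^a$, for fixed $0<a<1$ | $\Theta(d^{1-a})$ |
| $z/\ln(8+z)$ | $\Theta(\log^2d)$ |

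The first two rows determine when the curvature bound $O(\log d/(1-\kappa))$ of [12, 16] is tight. The last family is not $(\lambda,\mu)$-locally-smooth for any finite $\lambda$. Hence local smoothness is not necessary for a polylogarithmic ratio.

### 1.4 Related work

Sufficient conditions for competitive non-linear covering include monotone gradients [1], a representation as a sum of $\ell_q$-norms [15], supermodular approximation [11], and local smoothness [16]. The last notion comes from smooth games, where [18] proved that smoothness bounds are tight for classes of congestion games. Theorem 1 plays a similar role for online covering. In online learning, [19] used martingale inequalities to prove that mirror descent is nearly optimal for a broad class of convex problems.

The closest work is the posterior matching principle of [10]. It follows the running maximum of the conditional expectation of the optimum, and obtains upper bounds for set cover with norm objectives from a maximal inequality. Inequality (1) is a set-function version of that condition. The argument of [10] is existential, and its authors suggest Burkholder functions [5, 7] as a route to concrete algorithms. We take that route, using projections in the spirit of [3], and obtain a deterministic algorithm for non-convex costs. To our knowledge, no general converse was known.

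For submodular costs, [13] gave a $d$-competitive greedy algorithm. In that framework, [9] proved a lower bound of $\exp(\Omega(\sqrt{\log m}))$ in the number $m$ of variables. Theorem 3 concerns the parameter $d$, and is tight for each sum-closed class. Random merging of components with two hidden sides was used by [14] for online vertex cover. Lemma 9 applies this idea with any number of colours.

## 2 Preliminaries

**Martingales.** We write $\vee$ for the coordinatewise maximum. A *set martingale* is a martingale $p_0,\dots,p_T\in[0,1]^{\mathcal E}$ on a finite probability space, with $p_0$ deterministic and $p_T=\mathbf 1_S$ for a random set $S$. Thus $p_t(e)$ is the conditional probability that $e\in S$. Put $p^*=p_0\vee\dots\vee p_T$.

A *response function* is a non-decreasing Lipschitz map $h:[0,1]\to[0,1]$ that vanishes on $[0,\delta]$ for some $\delta>0$. We use two of them, $\theta$ and
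$$\bar\theta=\min\{1,\ \theta/(1-2\varepsilon)\}.$$

▶ **Definition 4.** *The maximal constant $\sigma_h(f)$ is the least $\sigma\ge0$ such that $\mathbb EF(h(p^*))\le\sigma\,\mathbb Ef(S)$ for every set martingale. It is $\infty$ if there is no such $\sigma$.*

**Potentials.** The following certificate takes the place of local smoothness.

▶ **Definition 5.** *A $(\sigma,h)$-potential for $f$ is a Lipschitz function $\Psi:[0,1]^{\mathcal E}\times[0,1]^{\mathcal E}\to\mathbb R$ such that, for all $y$, $p$ and $S$:*

- *(P1) $\Psi(y,\cdot)$ is convex, and $\Psi(0,p)\ge0$;*
- *(P2) $\Psi(y\vee p,p)=\Psi(y,p)$;*
- *(P3) $F(h(y))+\Psi(y,\mathbf 1_S)\le\sigma f(S)$.*

A weighted sum of $(\sigma,h)$-potentials is a $(\sigma,h)$-potential for the corresponding sum of cost functions, even when the terms share resources. So it suffices to find one for each member of $\Gamma$.

▶ **Lemma 6.** *For finite $\sigma$, a $(\sigma,h)$-potential for $f$ exists if and only if $\sigma\ge\sigma_h(f)$.*

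The proof follows Burkholder's method and is in Appendix A.

## 3 Primal-Dual Framework from a Potential

**Formulation.** For $A\subseteq\mathcal E$ with $\langle a^t,\mathbf 1_A\rangle<1$, define the knapsack-cover coefficients [6]
$$b^t_A(e)=\min\Big\{1,\ \frac{a^t_e}{1-\langle a^t,\mathbf 1_A\rangle}\Big\}\quad(e\notin A),\qquad b^t_A(e)=0\quad(e\in A).$$
Every set $S$ satisfying constraint $t$ has $\langle b^t_A,\mathbf 1_S\rangle\ge1$. We use the configuration program of [12, 16] and its dual, in which $\gamma$ may have either sign:
$$\begin{aligned}
\min\ &\textstyle\sum_S f(S)\pi_S &\qquad \max\ &\textstyle\sum_{t,A}\alpha^t_A+\gamma\\
&\langle b^t_A,x\rangle\ge1\quad\forall t,A & &\textstyle\sum_{t,A}\alpha^t_Ab^t_A\le\beta\\
&\textstyle\sum_S\pi_S\mathbf 1_S=x,\quad \sum_S\pi_S=1 & &\gamma+\langle\beta,\mathbf 1_S\rangle\le f(S)\quad\forall S\\
&x,\pi\ge0 & &\alpha\ge0.
\end{aligned}$$

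**Algorithm.** Let $\Psi$ be a $(\sigma,h)$-potential for the objective.

---

**Algorithm 1** Primal-dual algorithm with potential $\Psi$.

1. Set $x,y,\alpha,\beta$ to zero.
2. **for** each arriving constraint $t$, **while** $\langle a^t,x\rangle<1$, do lines 3–6:
3. Let $A=\{e:x_e=1\}$ and $b=b^t_A$.
4. Let $p$ minimize $\Psi(y,q)-\langle\beta,q\rangle$ over $q\in[0,1]^{\mathcal E}$ with $\langle b,q\rangle\ge1$.
5. Let $\alpha^t_A\ge0$ be a Lagrange multiplier of this constraint, and set $\beta\leftarrow\beta+\alpha^t_Ab$.
6. Set $y\leftarrow y\vee p$ and $x\leftarrow\bar\theta(y)$.

---

The multiplier exists because a Lipschitz convex function on the cube extends to a finite convex function on $\mathbb R^{\mathcal E}$. A feasible program with such an objective, affine constraints and finite value has Kuhn–Tucker multipliers [17, Theorem 28.2]. So after line 5, the point $p$ minimizes $\Psi(y,\cdot)-\langle\beta,\cdot\rangle$ over the whole cube, and $\alpha^t_A(\langle b,p\rangle-1)=0$.

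**Primal and dual variables.** The key fact is that line 6 preserves this optimality.

▶ **Lemma 7.** *If $p$ minimizes $\Psi(y,\cdot)-\langle\beta,\cdot\rangle$ over the cube, then it also minimizes $\Psi(y\vee p,\cdot)-\langle\beta,\cdot\rangle$, with the same value.*

**Proof.** For $0\le s<1$, let $y^s=(1-s)y+s(y\vee p)$. In each coordinate, either $y^s_e=y_e$ or $y_e\le y^s_e<p_e$. Hence $y^s\vee q=y\vee q$ for all $q$ near $p$. By (P2), $\Psi(y^s,q)=\Psi(y,q)$ for these $q$.

So $p$ is a local minimizer of the convex function $\Psi(y^s,\cdot)-\langle\beta,\cdot\rangle$, and therefore a global one, with unchanged value. Let $s\to1$ and use continuity. ◀

▶ **Lemma 8.** *Algorithm 1 satisfies each constraint within $d$ iterations. With $\gamma=F(h(y))-\sum\alpha^t_A$, it maintains $\gamma+\langle\beta,\mathbf 1_S\rangle\le\sigma f(S)$ for all $S$. Consequently $F(h(y))\le\sigma\cdot\mathrm{OPT}$.*

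**Proof. Primal feasibility.** The vector $b$ has at most $d$ non-zero entries, each at most 1. After an iteration,
$$\langle b,\theta(y)\rangle\ge(1-\varepsilon)\langle b,p\rangle-\varepsilon\ge1-2\varepsilon .$$
If no resource in the support of $b$ has reached $x_e=1$, then $\langle b,x\rangle\ge1$, which implies $\langle a^t,x\rangle\ge1$. Otherwise, $A$ gains a resource from the support of $a^t$. Once $A$ contains that whole support, the constraint holds.

**Dual feasibility.** Consider
$$\Phi=\sum\alpha^t_A+\min_{q\in[0,1]^{\mathcal E}}\big(\Psi(y,q)-\langle\beta,q\rangle\big).$$
Initially $\Phi\ge0$ by (P1). By Lemma 7 and complementary slackness, its value after an iteration is $\sum\alpha^t_A+\Psi(y,p)-\langle\beta,p\rangle$, evaluated at the *old* $\alpha,y,\beta$. This is at least the old value of $\Phi$. Thus $\Phi\ge0$ throughout.

Taking $q=\mathbf 1_S$ and using (P3) gives
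$$\gamma+\langle\beta,\mathbf 1_S\rangle\le F(h(y))+\Psi(y,\mathbf 1_S)\le\sigma f(S).$$
For a feasible $S$, we have $\langle\beta,\mathbf 1_S\rangle\ge\sum\alpha^t_A$, and the last claim follows. ◀

In particular, for $\sigma>0$, the triple $(\alpha,\beta,\gamma)/\sigma$ is a feasible dual solution of value $F(h(y))/\sigma$. No variable $\alpha^t_A$ is ever decreased.

## 4 A Converse for All Online Algorithms

Say that $f$ is *$(c,K)$-easy* if every sum of disjoint copies of $f$ has a randomized $c$-competitive algorithm at sparsity $K$.

**Hidden colourings.** The first lemma forces an algorithm to buy almost everything, although any one of $K$ colour classes would suffice.

▶ **Lemma 9.** *For every integer $K\ge1$ and every $\zeta>0$, there are a finite set $Y$, a random colouring $\chi:Y\to\mathbb Z_K$, and a random sequence $C_1,C_2,\ldots\subseteq Y$ of fixed finite length with the following properties.*

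1. *The colour classes have equal size, and each $C_l$ has exactly one point of each colour.*
2. *Suppose that a procedure sees the sets in order, may use independent randomness, and irrevocably marks points so that $C_l$ contains a marked point before $C_{l+1}$ is shown. Then the expected fraction of $Y$ left unmarked after the last set is handled is at most $\zeta$.*

**Proof.** Let $Y=\mathbb Z_K\times[N]^M$, with $M$ and $N$ chosen below. Draw independent uniformly random functions $\rho_1,\dots,\rho_M:[N]\to\mathbb Z_K$. Define
$$\chi_m(i,j_1,\dots,j_M)=i+\rho_1(j_1)+\dots+\rho_m(j_m),\qquad\chi=\chi_M .$$

The sets are shown in $M$ rounds. In round $m$, a *block* consists of the points with given $j_{m+1},\dots,j_M$. The colouring $\chi_m$ splits each block into $K$ equal *columns*. For every block we show, in lexicographic order, all sets with one point from each of its columns. On a block, $\chi-\chi_m$ is constant, so property 1 holds.

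Condition on $\rho_1,\dots,\rho_{m-1}$ and on the procedure's randomness. This fixes the marks made before round $m$. Let $u$ be the unmarked fraction of a block at that moment, and $u_a$ that of its column $a$.

Splitting the column according to $j_m$ writes $u_a$ as an average of $N$ independent variables in $[0,1]$, the $j$-th depending only on $\rho_m(j)$. Its mean is $u$ and its variance is at most $1/(4N)$. Hence
$$\mathbb E\max_a|u_a-u|\le\omega:=\sqrt{K/(4N)}.$$

After the round, some column of the block is entirely marked, since otherwise a shown set has no mark. The unmarked fraction of the block is then at most $u-\min_au_a/K$. Its expectation is at most $(1-1/K)u+\omega/K$.

Averaging over blocks and iterating, the final expected unmarked fraction is at most $(1-1/K)^M+\omega$. This is at most $\zeta$ for large $M$ and $N$. ◀

**Tables.** Let $Q=\mathbb Z_{K_1}\times\dots\times\mathbb Z_{K_T}$. The *$t$-line* through $v\in Q$ consists of the points that agree with $v$ outside coordinate $t$. A *table* assigns to each $v\in Q$ a set $S(v)$ and *demands* $r_1(v),\dots,r_T(v)\in[0,1]^{\mathcal E}$ such that:

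- $r_t(v)$ depends only on $v_1,\dots,v_{t-1}$;
- the average of $\mathbf 1_{S(v')}$ over the $t$-line through $v$ is at least $r_t(v)$.

▶ **Lemma 10.** *Let $f$ be $(c,K)$-easy. For every table with all $K_t\le K$, and $v$ uniform in $Q$,*
$$\mathbb E\,F\big(\mathbf 1_{S(v)}\vee r_1(v)\vee\dots\vee r_T(v)\big)\le c\,\mathbb Ef(S(v)).$$

**Proof.** For each $t$, take an independent instance $(Y_t,\chi^t,(C^t_l)_l)$ of Lemma 9 with $K_t$ colours. Create one copy of $f$ for each $w\in W=Y_1\times\dots\times Y_T$, with variables $x_{e,w}$. Write $v(w)=(\chi^1(w_1),\dots,\chi^T(w_T))$.

The input has $T$ stages. Stage $t$ goes through the sets $C^t_l$ in order. For each set, it takes every choice of the coordinates $(w_s)_{s\ne t}$ and every $e$ with $r:=r_t(v(w))_e>0$, and presents the constraint
$$\sum_{w_t\in C^t_l}x_{e,w}\ \ge\ K_t\,r.\tag{2}$$
The number $r$ depends only on the coordinates and colourings of earlier stages. After stage $T$, present $x_{e,w}\ge1$ for every $w$ and every $e\in S(v(w))$.

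**The optimum.** Choose $S(v(w))$ in copy $w$. As $w_t$ ranges over $C^t_l$, the point $v(w)$ ranges over a $t$-line, so (2) holds. Since colour classes have equal size, $\mathrm{OPT}\le|W|\,\mathbb Ef(S(v))$.

**The algorithm.** Fix $t$, $e$ and $(w_s)_{s\ne t}$, and condition on the earlier stages. If $r>0$, mark $w_t$ as soon as $x_{e,w}\ge r$. Constraint (2) forces a mark in $C^t_l$. The marks made by then depend only on $C^t_1,\dots,C^t_l$ and the algorithm's randomness. By Lemma 9, an expected fraction at most $\zeta$ of $Y_t$ stays unmarked.

Let $z(v)$ be the vector inside $F$ in the statement. By a union bound, the expected fraction of copies $w$ whose final vector does not dominate $z(v(w))$ is at most $|\mathcal E|T\zeta$. The expected cost is therefore at least
$$|W|\,\big(\mathbb EF(z(v))-|\mathcal E|\,T\zeta f(\mathcal E)\big).$$
The input is independent of the algorithm's randomness, so this is at most $c|W|\,\mathbb Ef(S(v))$. Divide by $|W|$ and let $\zeta\to0$. ◀

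**From martingales to tables.** We fill a table with random paths of the martingale and repair the few lines that miss their demand.

▶ **Lemma 11.** *Let $f$ be $(c,K)$-easy, where $K\ge2/\varepsilon$ and $\varphi:=K\exp(-K\varepsilon^2/d)\le1$. For every set martingale there is a vector $z\in\{0,\frac1K,\dots,1\}^{\mathcal E}$, determined by its path, such that $z\ge\theta(p^*)\vee\mathbf 1_S$ and*
$$\mathbb EF(z)\le c\,\mathbb EF(\mathbf 1_S\vee\varphi\mathbf 1_B),\qquad\text{where }B=\{e:z_e>0\}.$$

**Proof.** Repeat each non-final value of the martingale $|\mathcal E|$ times, and let $T$ be the new length. Let $e_1,\dots,e_T$ cycle through the resources. Then $p^*(e)$ is the maximum of $\mathbf 1_S(e)$ and the values $p_{t-1}(e)$ with $e_t=e$.

**Demands.** The demand $r_t$ is supported on $e_t$. Its value there is $\lceil K\theta(p_{t-1}(e_t))\rceil/K$ if this exceeds all earlier demands on $e_t$, and zero otherwise. Each resource receives at most $K$ positive demands. The vector $z=\mathbf 1_S\vee r_1\vee\dots\vee r_T$ dominates $\theta(p^*)$.

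**A random table.** Generate the martingale step by step from independent uniform variables $\xi_1,\dots,\xi_T$, so that $p_t=\mathbb E[\mathbf 1_S\mid\xi_1,\dots,\xi_t]$. Draw an independent uniform variable $\xi(v_1,\dots,v_t)$ for every non-empty prefix of a point of $\mathbb Z_K^T$. The prefixes of $v$ generate a path of the martingale, and hence a set $S(v)$ and demands $r_t(v)$. As required, $r_t(v)$ depends only on $v_1,\dots,v_{t-1}$.

A $t$-line *fails* if the fraction of its points $v'$ with $e_t\in S(v')$ is below its demand on $e_t$. Let $R(v)$ contain $e_t$ whenever the $t$-line through $v$ fails. The sets $S(v)\cup R(v)$, with the same demands, form a table. Apply Lemma 10 and average over the variables $\xi$. This gives
$$\mathbb EF(z)\le c\,\mathbb Ef(S(v)\cup R(v)).\tag{3}$$

**The repairs.** Fix $v$ and condition on the variables of its own prefixes. Failure of its $t$-line then depends only on variables whose index first differs from $v$ at position $t$. So failures for different $t$ are independent.

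Suppose that the demand at step $t$ is positive, and write $p=p_{t-1}(e_t)$. Let $X$ count the other points $v'$ on the line with $e_t\in S(v')$. Then $X$ is binomial with parameters $K-1$ and $p$, and failure implies $X<K\theta(p)$. The distance from the mean is
$$\Delta=(K-1)p-K\theta(p)=(K\varepsilon-1)p+K\varepsilon/d\ \ge\ K\varepsilon\,(p/2+1/d).$$
Thus $\Delta^2\ge2K^2\varepsilon^2p/d$. By the Chernoff bound, the line fails with probability at most
$$\exp\big(-\Delta^2/(2Kp)\big)\le\exp(-K\varepsilon^2/d).$$

So $R(v)$ is a subset of $B$ that contains each resource independently, with probability at most $\varphi$. Since $F$ is monotone, (3) proves the lemma. ◀

▶ **Theorem 1.** *Let $d\ge1$ and $0<\varepsilon\le1/4$.*

*(a) Suppose that $\sigma_\theta(f)\le\sigma<\infty$ for every $f\in\Gamma$. For every objective in $\operatorname{cone}(\Gamma)$, Algorithm 1 maintains at sparsity $d$ a feasible $x$ with $F((1-2\varepsilon)x)\le\sigma\cdot\mathrm{OPT}$. If $\Gamma$ has growth $k$, the algorithm is $(1-2\varepsilon)^{-k}\sigma$-competitive.*

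*(b) Let $f$ be a cost function on $n$ resources, let $c\ge1$, and let $K=\lceil10d\varepsilon^{-2}\ln(cnd/\varepsilon)\rceil$. If $f$ is $(c,K)$-easy, then $\sigma_\theta(f)\le(1+\varepsilon)c$.*

**Proof. (a)** Add the $(\sigma,\theta)$-potentials given by Lemma 6. Then apply Lemma 8 and the inequality $(1-2\varepsilon)x\le\theta(y)$.

**(b)** Put $U=cnd/\varepsilon\ge4$. Since $K\le11d\varepsilon^{-2}\ln U$,
$$\frac{2cnK\varphi}{\varepsilon}\le242\,U^5(\ln U)^2\cdot U^{-10}\le1 .$$
In particular $K\varphi\le1$, and Lemma 11 applies. Fix a set martingale and take $z$ and $B$ from that lemma.

Given the path, sample a set $Z$ with independent marginals $z$. It contains $S$. Form $R$ by keeping each $e\in Z$ independently with probability $\varphi/z_e\le K\varphi$. Then $S\cup R$ has independent marginals $\mathbf 1_S\vee\varphi\mathbf 1_B$.

We have $f(S\cup R)\le f(S)+f(Z)\mathbb 1[R\ne\emptyset]$ and $\Pr[R\neq\emptyset\mid Z]\le nK\varphi$. Lemma 11 therefore yields
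$$\mathbb EF(z)\le c\,\mathbb Ef(S)+cnK\varphi\,\mathbb EF(z)\le c\,\mathbb Ef(S)+\tfrac\varepsilon2\,\mathbb EF(z).$$
Hence $\mathbb EF(\theta(p^*))\le\mathbb EF(z)\le(1+\varepsilon)c\,\mathbb Ef(S)$. ◀

**Proof of Corollary 2.** Let $\Gamma$ have growth $k$, and take $\varepsilon=1/4$. If (1) holds with a polylogarithmic $\sigma$, then Theorem 1(a) gives the polylogarithmic ratio $2^k\sigma$.

Conversely, suppose that $\mathrm{CR}_\Gamma$ is polylogarithmic. Set $K=d^2$, $D=d^{2k+1}$ and $c=\mathrm{CR}_\Gamma(D)+1$. Every $f\in\Gamma$ is $(c,D)$-easy, and hence $(c,K)$-easy. For large $d$, we have $\varphi\le1/D$ and $c^2\le d/2$.

Take $z$ and $B$ from Lemma 11. For each path, consider the table on $\mathbb Z_D$ that has $B$ at one point, $S$ at all other points, and demand $\mathbf 1_S\vee(\mathbf 1_B/D)$. Lemma 10 gives
$$F(\mathbf 1_S\vee\varphi\mathbf 1_B)\le c\,\big(f(S)+f(B)/D\big).$$
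Since $z\ge\mathbf 1_B/K$, growth gives $f(B)\le K^kF(z)$. Substituting into Lemma 11,
$$\mathbb EF(z)\le c^2\,\mathbb Ef(S)+(c^2/d)\,\mathbb EF(z).$$
Thus $\sigma_\theta(f)\le2c^2$, which is polylogarithmic in $d$. ◀

## 5 Applications

In this section $\varepsilon=1/4$ and $h=\bar\theta$, that is,
$$h(z)=\min\Big\{1,\ \max\Big\{0,\ \frac{3z}2-\frac1{2d}\Big\}\Big\}.$$
By Lemmas 6 and 8, Algorithm 1 is $\sup_{f\in\Gamma}\sigma_h(f)$-competitive on $\operatorname{cone}(\Gamma)$. The proofs of Theorem 3 and of the propositions below are in Appendix B.

### 5.1 Locally Smooth Objectives

Following [16], $F$ is *$(\lambda,\mu)$-locally-smooth* if, for all sets $S$ and all vectors $x^e\in[0,1]^{\mathcal E}$,
$$\sum_{e\in S}\nabla_eF(x^e)\le\lambda f(S)+\mu F\Big(\bigvee_{e\in S}x^e\Big).$$
The guarantee of [16] is a special case of our framework.

▶ **Proposition 12.** *Let $\ell=\frac32\ln(3d)$ and $0\le\mu<1$. If $F$ is $(\lambda,\mu/\ell)$-locally-smooth, then $\sigma_h(f)\le\lambda\ell/(1-\mu)$.*

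### 5.2 Submodular Minimization

A submodular $f$ has *curvature at most $\kappa$* if $f(\mathcal E)-f(\mathcal E\setminus\{e\})\ge(1-\kappa)f(\{e\})$ for all $e$. The table in Section 1.3 follows from Theorem 3 and the next proposition.

▶ **Proposition 13.** *(a) For the family of submodular cost functions with curvature at most $\kappa<1$,*
$$H_d(\Gamma)=\Theta\Big(\sum_{j=1}^d\min\Big\{1,\frac1{(1-\kappa)j}\Big\}\Big).$$

*(b) Let $g:\mathbb R_+\to\mathbb R_+$ be concave, non-decreasing and non-zero, with $g(0)=0$. For the family of cost functions $g(\sum_{e\in S}w_e)$ with non-negative weights,*
$$H_d(\Gamma)=\sup_{s>0}\ \sum_{j=1}^d\frac{g(s/j)}{g(s)}.$$

### 5.3 Predictions

Suppose that an oracle supplies sets $P_1\subseteq P_2\subseteq\cdots$ along with the constraints. Its cost is $f(P_t)$, and becomes infinite once some $P_t$ violates constraint $t$. As in [12], an algorithm is *$C$-consistent* if it pays at most $C$ times the oracle's cost. It is *$R$-robust* if it pays at most $R\cdot\mathrm{OPT}$.

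▶ **Proposition 14.** *For every family $\Gamma$ of submodular cost functions and every $\eta\in(0,1]$, there is a $(1+\eta)$-consistent and $12(1+1/\eta)H_d(\Gamma)$-robust algorithm on $\operatorname{cone}(\Gamma)$. No algorithm has robustness below $H_d(\Gamma)$ on this class.*

## 6 Conclusion

For classes closed under sums, one maximal inequality describes online non-linear covering, up to a small scaling of the solution and a logarithmic change in the sparsity. The same inequality supplies a deterministic primal-dual algorithm. We do not know whether the change in sparsity in Theorem 1(b) can be avoided. It also remains to determine which objectives have nearly optimal potentials that can be evaluated efficiently.

## Appendix

## A Omitted proof in Section 2

**Proof of Lemma 6.** Suppose that $\Psi$ is a potential. For a set martingale, put $y_t=p_0\vee\dots\vee p_t$. By (P2) and conditional Jensen's inequality,
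$$\mathbb E\Psi(y_{t+1},p_{t+1})=\mathbb E\Psi(y_t,p_{t+1})\ge\mathbb E\Psi(y_t,p_t).$$
Hence $\mathbb E\Psi(p^*,\mathbf 1_S)\ge\Psi(0,p_0)\ge0$. Now (P3) gives $\sigma\ge\sigma_h(f)$.

Conversely, let $\sigma\ge\sigma_h(f)$ and define
$$\Psi(y,p)=\inf\ \mathbb E\big[\sigma f(S)-F(h(y\vee p^*))\big],$$
where the infimum is over set martingales with $p_0=p$. This is finite, and $\Psi(0,p)\ge0$ by Definition 4. Property (P2) holds because $p^*\ge p$. The constant martingale gives (P3).

For convexity, let $p=sp'+(1-s)p''$. A martingale from $p$ may move to $p'$ or $p''$ with probabilities $s$ and $1-s$, and then continue arbitrarily. The additional initial value can only increase $p^*$. So $\Psi(y,p)\le s\Psi(y,p')+(1-s)\Psi(y,p'')$.

It remains to prove the Lipschitz property. The function $F\circ h$ is $L$-Lipschitz in each coordinate for some $L$. Therefore so is $\Psi(\cdot,p)$.

Now let $p$ and $p'$ differ only in coordinate $e$. We convert any set martingale from $p$ into one from $p'$.

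**Case 1: $p'_e<p_e$.** Put $s=p'_e/p_e$ and multiply coordinate $e$ by $s$ at all times. In an extra final step, retain $e$, if it is in $S$, with probability $s$. The cost $f(S)$ does not increase. The term $F(h(y\vee p^*))$ decreases by at most $L(1-s)$, and only if $p^*(e)>\delta$. By Doob's inequality, this event has probability at most $p_e/\delta$. The expectation in the definition of $\Psi$ thus increases by at most $L(p_e-p'_e)/\delta$.

**Case 2: $p'_e>p_e$.** Put $s=(1-p'_e)/(1-p_e)$ and replace $p_t(e)$ by $1-s(1-p_t(e))$. In an extra final step, add $e$, if it is not in $S$, with probability $1-s$. The maximum does not decrease, and $S$ changes with probability $p'_e-p_e$. The expectation increases by at most $\sigma f(\mathcal E)(p'_e-p_e)$.

Taking infima shows that $\Psi$ is Lipschitz in each coordinate of $p$, uniformly in the other variables. ◀

## B Proofs of the applications

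### B.1 Locally Smooth Objectives

**Proof of Proposition 12.** Fix a set martingale. Put $y_{-1}=0$ and $y_t=p_0\vee\dots\vee p_t$. Move from $h(y_{t-1})$ to $h(y_t)$ one coordinate at a time, in a fixed order.

If $y_t(e)>y_{t-1}(e)$, the move in coordinate $e$ increases $F$ by $g_{t,e}\Delta_{t,e}$. Here $\Delta_{t,e}=h(y_t(e))-h(y_{t-1}(e))$, and $g_{t,e}$ is $\nabla_eF$ at the current point. Both are known at time $t$, when the conditional probability that $e\in S$ equals $y_t(e)$. Summing over these moves,
$$\mathbb EF(h(p^*))=\mathbb E\sum_{e\in S}\sum_t g_{t,e}\,\frac{\Delta_{t,e}}{y_t(e)}\le\ell\,\mathbb E\sum_{e\in S}\max_tg_{t,e}.$$
The inequality uses $\sum_t\Delta_{t,e}/y_t(e)\le\int_0^1h'(z)\,dz/z\le\ell$.

All intermediate points are dominated by $h(p^*)$. So local smoothness bounds the right side by $\lambda\ell\,\mathbb Ef(S)+\mu\,\mathbb EF(h(p^*))$. Rearranging proves the claim. ◀

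### B.2 Submodular Minimization

A submodular cost function is subadditive. Taking the union of two independent samples shows that
$$F(x\vee x')\le F(x)+F(x').\tag{4}$$

**Proof of Theorem 3. Upper bound.** For every submodular cost function $g$, every set martingale and every $\tau>0$,
$$\mathbb E\,g(\{e:p^*(e)>\tau\})\le\mathbb Eg(S)/\tau.\tag{5}$$
This is a level-set form of the maximal inequality for Lovász extensions in [10]. We include a proof.

Order the elements of $B=\{e:p^*(e)>\tau\}$ by the first time at which $p_t(e)>\tau$, breaking ties by a fixed order. Let $m_e$ be the marginal value of $e$ with respect to its predecessors. Then $g(B)=\sum_{e\in B}m_e$. Monotonicity and submodularity give $g(S)\ge\sum_{e\in B\cap S}m_e$. The value $m_e$ is known when $e$ crosses $\tau$, and at that time $e\in S$ has conditional probability above $\tau$. Taking expectations proves (5).

Let $m=\lfloor\log_2d\rfloor$ and $B_i=\{e:p^*(e)>2^{-i}/6\}$ for $0\le i\le m$. If $h(p^*(e))>0$, then $p^*(e)>1/(3d)$, so $e\in B_m$. If the first set containing $e$ is $B_i$ with $i\ge1$, then $p^*(e)\le2^{-i}/3$. Hence
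$$h(p^*)\le\bigvee_{i=0}^m2^{-i}\mathbf 1_{B_i}.$$

Each function $B\mapsto F(2^{-i}\mathbf 1_B)$ is a submodular cost function, being an average of functions $B\mapsto f(B\cap Z)$. By (4) and (5),
$$\mathbb EF(h(p^*))\le6\,\mathbb E\sum_{i=0}^m2^iF(2^{-i}\mathbf 1_S)\le12\,\mathbb E\sum_{j=1}^dF(\mathbf 1_S/j)\le12H_d(f)\,\mathbb Ef(S).$$
The middle inequality groups the indices $j$ with $2^{i-1}<j\le2^i$.

**Lower bound.** Fix $f\in\Gamma$ and a set $B$ with $f(B)>0$. We build a table on $\mathbb Z_d\times\mathbb Z_{d-1}\times\dots\times\mathbb Z_1$. Name its stages $j=d,\dots,1$, with coordinates $v_j\in\mathbb Z_j$.

Every point is *alive* at stage $d$, with $s_{d+1}=0$. A point alive at stage $j$ has demand $\mathbf 1_B/j$ there, and sets $s_j=(s_{j+1}+v_j)\bmod j$. For $j\ge2$, it remains alive at stage $j-1$ exactly when $s_j\ne0$. Points that are not alive have zero demand. Points alive at stage 1 *survive* and receive the set $B$. All others receive $\emptyset$.

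For fixed $v_{j-1},\dots,v_1$, exactly one value of $s_j$ leads to survival. This is clear for $j=1$. It follows for larger $j$ by induction, since $s_j\mapsto s_{j-1}$ is a bijection from $\{1,\dots,j-1\}$ to $\mathbb Z_{j-1}$. So each line in direction $j$ that is alive at stage $j$ has exactly one survivor, and we have a table.

The last stage at which a uniform point is alive is uniform in $\{1,\dots,d\}$. If $f$ is $(c,d)$-easy, Lemma 10 gives
$$\frac1d\sum_{j=1}^dF(\mathbf 1_B/j)\le\frac cd\,f(B).$$
Thus $c\ge H_d(f)$. ◀

**Proof of Proposition 13. (a)** Put $m=1/(1-\kappa)$. By submodularity and the curvature bound, every marginal value of $e$ is at least $f(\{e\})/m$. So $\sum_{e\in S}f(\{e\})\le mf(S)$. Subadditivity and monotonicity then give $F(\mathbf 1_S/j)\le\min\{1,m/j\}f(S)$.

For the other direction, take $f(S)=(1-\kappa)|S|+\kappa\,\mathbb 1[S\ne\emptyset]$ on $\lceil m\rceil$ resources. Its curvature is at most $\kappa$, and $f(\mathcal E)\le2$. Also
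$$F(\mathbf 1_{\mathcal E}/j)\ge1-\exp(-m/j)\ge\tfrac12\min\{1,m/j\}.$$

**(b)** These functions are submodular because $g$ is concave. If $S$ has weight $s$, Jensen's inequality gives $F(\mathbf 1_S/j)\le g(s/j)$. With $N$ resources of weight $s/N$, equality is approached for every $j\le d$ as $N\to\infty$, by the law of large numbers. ◀

The formula in (b) equals $d$ for a fixed charge, and $\sum_{j\le d}j^{-a}$ for $z^a$.

Finally, let $g(z)=z/\ln(8+z)$. It is increasing and concave, since $g''$ has the sign of $2z-(16+z)\ln(8+z)<0$. We always have $g(s/j)/g(s)\le(1+\ln j)/j$. For $s=\sqrt d$ and $j>\sqrt d$, this ratio is at least $(\ln d)/(6j)$. Hence $H_d(\Gamma)=\Theta(\log^2d)$. With unit weights, local smoothness at $x^e=0$ would require $Ng(1)\le\lambda g(N)$ for all $N$, which no finite $\lambda$ satisfies.

### B.3 Predictions

**Proof of Proposition 14.** We use a standard switching argument, as in [8] for linear costs. Simulate Algorithm 1. Let $A_t$ be its cost and $O_t$ the oracle's cost after constraint $t$. If $A_t\le\eta O_t$, replace the actual solution by its coordinatewise maximum with the simulated one. Otherwise, take its maximum with $\mathbf 1_{P_t}$. In that case $O_t$ is finite, so constraint $t$ is satisfied either way.

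Both candidate solutions only grow. By (4), the final cost is at most $A_s+O_u$, where $s$ and $u$ are the last steps of the two kinds. A kind that never occurs contributes zero. If $T$ is the final step, the rule gives
$$A_s\le\min\{A_T,\ \eta O_T\},\qquad O_u\le\min\{O_T,\ A_T/\eta\}.$$
Both guarantees now follow from Theorem 3.

For the lower bound, let the oracle always predict $\emptyset$. An $R$-robust algorithm is then $R$-competitive without predictions, so $R\ge H_d(\Gamma)$. ◀
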